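# Determination of convex functions via slopes on a subset

Claude

*Autonomous unpublished manuscript*

**Abstract** We ask where the slope of a convex function, that is, the norm of its minimal subgradient, must be known in order to recover the function. In a real Hilbert space, consider convex proper lower semicontinuous functions that are bounded from below and have the same, possibly empty, set of minimizers. We prove that their slopes on a set $D$ determine them up to a constant if and only if $D$ meets every arc of finite total curvature. We also solve the problem when a minimizer is prescribed, and when nothing is assumed about minimizers. The main tool is a dimension-free property of maximal monotone operators: two distinct points at which the minimal section has norms $r_1,r_2<r$ are joined by an arc of total curvature at most $\arcsin(r_1/r)+\arcsin(r_2/r)$, along which that norm never exceeds $r$. As a by-product, we extend to every finite dimension Zajíček's planar theorem on singular arcs of finite turn for semiconcave functions.

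**Keywords** Slope · Determination of convex functions · Sets of uniqueness · Total curvature · Maximal monotone operator · Propagation of singularities

**Mathematics Subject Classification** Primary: 49J52 · 47H05; Secondary: 26B25 · 35A21 · 53A04

## 1 Introduction

In 2018, Boulmezaoud, Cieutat and Daniilidis [4] discovered that a convex $\mathcal C^2$ function on a Hilbert space $\mathcal H$, if bounded from below, can be recovered up to a constant from the norm of its gradient. Pérez-Aros, Salas and Vilches [14] removed the smoothness assumption. Let $s_\varphi(x)=\|\partial\varphi(x)^\circ\|$ denote the *slope* of $\varphi$ at $x$, where $\partial\varphi(x)^\circ$ is the subgradient of minimal norm. They proved that two convex proper lower semicontinuous functions, bounded from below, differ by a constant as soon as

$$s_{\varphi_1}(x)=s_{\varphi_2}(x),\quad\forall x\in\mathcal H.\tag{1}$$

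This theorem now has versions in Banach and metric spaces [8,9,12,17], a quantitative form [7], and an extension to classes of functions unbounded from below [10].

These results use the slope at every point of the region considered. Here we ask *at which points (1) is really needed*. To our knowledge, the question has not been studied. For subgradients of continuous convex functions, any dense set of points suffices. Slopes behave differently. If $e$ is a unit vector, the convex functions

$$x\mapsto\|x\|\qquad\text{and}\qquad x\mapsto\min_{0\le\sigma\le1}\left\{\tfrac{\sigma}{2}+\|x-\sigma e\|\right\}$$

are distinct, vanish at their common minimizer, and have slope $1$ outside the segment $[0,e]$. Thus, in the plane, even an open dense set of full measure may be too small. The functions $\|\cdot-a_1\|$ and $\|\cdot-a_2\|$ give a second, more elementary obstruction, since their slopes differ only at $a_1$ and $a_2$.

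We show that these two examples describe all the obstructions, provided that the segment is allowed to bend by a finite amount. Our main result (Theorem 4.1) reads as follows: *for convex proper lower semicontinuous functions that are bounded from below and have the same minimizers, equality of the slopes on a set $D$ forces equality up to a constant if and only if $D$ meets every arc of finite total curvature*. No regularity is required of $D$. For instance, in the plane one may discard the data on a suitable curve that is of class $\mathcal C^{1,\alpha}$ for all $\alpha<1$, but never on a regular arc of class $\mathcal C^{1,1}$. If the assumption on the minimizers is dropped, the only new possibility is that the slopes differ at exactly two points (Corollary 4.1).

The subgradient flow used in [14] does not give this result, because its trajectories may have infinite total curvature on every subarc (Remark 2.1). We replace it by a second-order two-point boundary value problem with an unknown multiplier. This leads to a theorem about an arbitrary maximal monotone operator $A$ (Theorem 3.1): *if $a\ne b$ and $\|A(a)^\circ\|,\|A(b)^\circ\|<r$, then $a$ and $b$ are joined inside $\{x:\|A(x)^\circ\|\le r\}$ by an arc of total curvature at most*

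$$\arcsin\frac{\|A(a)^\circ\|}{r}+\arcsin\frac{\|A(b)^\circ\|}{r}.$$

The bound is optimal in dimension at least two, in the sense of Remark 3.1.

The closest precedents of Theorem 3.1 come from two directions. Rockafellar's virtual convexity theorem [16] approximates segments by continuous paths in the domain of $A$, with no control of curvature. In the study of singularities, the role of delta-convex curves and surfaces goes back to Zajíček [19]. Albano and Cannarsa [1] gave a condition under which a singularity of a semiconcave function on $\mathbb R^n$ propagates along a Lipschitz arc, and Cannarsa and Yu [6] obtained arcs with a right-continuous right derivative. Zajíček [20] proved that for $n=2$ there is a singular arc of finite total curvature, and asked whether his results extend to $n>2$. Corollary 3.2 provides such an arc for every $n$. The removable sets of [15] concern a different problem, namely the extension of locally convex functions.

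Section 2 fixes the notation and states the problem. Section 3 proves the theorem on monotone operators and a converse to it. Section 4 characterizes the sets on which slopes compare and determine convex functions. Section 5 treats functions with a prescribed minimizer, for which the answer changes.

## 2 Preliminaries and problem formulation

Throughout, $\mathcal H\neq\{0\}$ is a real Hilbert space with closed unit ball $\mathbb B$, and $\Gamma_0(\mathcal H)$ is the class of convex proper lower semicontinuous functions $\mathcal H\to\mathbb R\cup\{+\infty\}$. For a maximal monotone operator $A:\mathcal H\rightrightarrows\mathcal H$ we put

$$s_A(x):=\|A(x)^\circ\|=\min\{\|\xi\|:\xi\in A(x)\},$$

with $s_A=+\infty$ outside $\operatorname{dom}A$. For $\varphi\in\Gamma_0(\mathcal H)$ we write $s_\varphi:=s_{\partial\varphi}$.

Let $J_\delta=(\mathrm{id}+\delta A)^{-1}$ and $A_\delta=\delta^{-1}(\mathrm{id}-J_\delta)$ be the resolvent and the Yosida approximation of index $\delta>0$. We use the following standard facts (see [5, Chapter II]).

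- **(M.i)** $J_\delta$ is nonexpansive, and $A_\delta$ is monotone and $\delta^{-1}$-Lipschitz. Moreover, $A_\delta x\in A(J_\delta x)$ and $\|A_\delta x\|\le s_A(x)$ for all $x$.
- **(M.ii)** The set $\overline{\operatorname{dom}A}$ is convex, and $J_\delta x\to x$ as $\delta\downarrow0$ for each of its points $x$.
- **(M.iii)** If $x_n\to x$, $\xi_n\rightharpoonup\xi$ and $\xi_n\in A(x_n)$, then $\xi\in A(x)$. In particular, $s_A$ is lower semicontinuous.

A point $a$ is a *sharp minimizer* of $\varphi$ if $0\in\operatorname{int}\partial\varphi(a)$, that is, if $\varphi\ge\varphi(a)+c\|\cdot-a\|$ for some $c>0$. In that case $a$ is the only minimizer, and $s_\varphi\ge c$ on $\mathcal H\setminus\{a\}$.

We denote by $\angle(u,v)\in[0,\pi]$ the angle between nonzero vectors. It is a metric on the unit sphere. Consider a curve

$$\gamma(\sigma)=\gamma(0)+\int_0^\sigma T(\tau)\,d\tau,\qquad\sigma\in[0,\ell],\quad\ell>0,\tag{2}$$

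where $T$ takes values in the unit sphere and has finite variation for the metric $\angle$. We write $V_T(\sigma)$ for its variation on $[0,\sigma]$. The function $V_T$ is nondecreasing, and

$$\angle(T(\sigma_1),T(\sigma_2))\le V_T(\sigma_2)-V_T(\sigma_1),\quad\sigma_1\le\sigma_2.\tag{3}$$

If $\gamma$ is injective, the set $\Gamma=\gamma([0,\ell])$ is called an *arc of finite total curvature*. Its length is $\ell$, and its *total curvature* is the infimum of $V_T(\ell)$ over all such representations. This is the classical notion, also known as *finite turn* [2,11,13], but we only use the definition just given. Such an arc may have a dense set of corners.

The comparison principle for slopes known everywhere is the following.

**Theorem 2.1** ([14, Theorem 3.1 with $\Omega=\mathcal H$, and Corollary 3.1]) *Let $\varphi_1,\varphi_2\in\Gamma_0(\mathcal H)$, with $\varphi_1$ bounded from below and $s_{\varphi_1}\ge s_{\varphi_2}$ on $\mathcal H$. Then $\varphi_2$ is bounded from below and*

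$$\varphi_1-\inf\varphi_1\ge\varphi_2-\inf\varphi_2.\tag{4}$$

*In particular, if the slopes are equal on $\mathcal H$, the functions differ by a constant.*

Our problem is to find all the sets $D$ that can replace $\mathcal H$ in the hypothesis on the slopes. Let us first see how far steepest descent goes.

**Remark 2.1** Suppose that $0<s_{\varphi_1}(x_0)<s_{\varphi_2}(x_0)$, and let $x(\cdot)$ solve $\dot x\in-\partial\varphi_1(x)$ with $x(0)=x_0$. The function $s_{\varphi_1}(x(\cdot))$ is nonincreasing [5, Théorème 3.1], and $s_{\varphi_2}$ is lower semicontinuous. Hence the slopes differ along an initial piece of the trajectory, which is a Lipschitz curve.

This curve need not contain any arc of finite total curvature. In $\ell^2$, let $\varphi_1(x)=\sum_{n\ge1} n^{-1}\max\{x_n,0\}$, and let $t_n$ be the fractional part of $n\sqrt2$. Then $x_n(t)=n^{-1}\max\{t_n-t,0\}$ defines a trajectory. At time $t_n$ it has a corner of angle at least $1/(2n)$. By equidistribution, these angles have infinite sum over every nondegenerate subinterval of $[0,1]$.

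## 3 Arcs in the sublevel sets of the slope

To join two points inside $\{s_A\le1\}$, we look for a curve satisfying, formally,

$$\ddot y=\lambda\xi,\qquad\xi\in A(y),\qquad\|\xi\|\le1,\qquad\lambda\ge0,\qquad\lambda(1-\|\xi\|)=0.$$

Boundary value problems for $\ddot y\in A(y)$ go back to Barbu [3]. Here the multiplier $\lambda$ is unknown, and it may be a singular measure. The key point is that the increments of the scalar $\langle\xi,\dot y\rangle$ dominate those of the vector $\dot y$. Its primitive is thus a control function for $y$ in the sense of Veselý and Zajíček [18]. We begin with a discrete version of the problem.

**Lemma 3.1** *Let $B:\mathcal H\to\mathcal H$ be monotone and Lipschitz. Let $a,b\in\mathcal H$ and $\alpha,\beta\in[0,\pi/2[$ satisfy $\|Ba\|\le\sin\alpha$ and $\|Bb\|\le\sin\beta$. Put*

$$\theta:=\max\{\sin\alpha,\sin\beta\},\qquad M:=\frac{2\|b-a\|}{1-\theta}.$$

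*For every $N\ge2$ there are points $y_0=a,y_1,\dots,y_N=b$ and numbers $\lambda_1,\dots,\lambda_{N-1}\ge0$ such that, with*

$$\xi_i:=By_i,\qquad v_i:=N(y_{i+1}-y_i),\qquad k_i:=\langle\xi_i,v_i\rangle,$$

*the following hold:*

1. *$v_i-v_{i-1}=\lambda_i\xi_i$ for $1\le i\le N-1$, and $\sum_i\lambda_i\le2M$.*
2. *$\|\xi_i\|\le1$ for $0\le i\le N$.*
3. *$\|v_j-v_i\|\le k_j-k_i$ for $0\le i\le j\le N-1$.*
4. *$-\|v_i\|\sin\alpha\le k_i\le\|v_i\|\sin\beta$ and $\|v_i\|\le3M$ for $0\le i\le N-1$.*

*Proof* Let $\Lambda=2M+1$ and $Q=[0,\Lambda]^{N-1}$. For $\lambda\in Q$, define $F_\lambda:\mathcal H^{N-1}\to\mathcal H^{N-1}$ by

$$F_\lambda(y)_i=N(2y_i-y_{i-1}-y_{i+1})+\lambda_iBy_i,$$

where $y_0=a$ and $y_N=b$. If $z=y-\tilde y$ and $z_0=z_N=0$, then

$$\langle F_\lambda(y)-F_\lambda(\tilde y),z\rangle\ge N\sum_{i=0}^{N-1}\|z_{i+1}-z_i\|^2\ge\max_i\|z_i\|^2\ge\frac1N\|z\|^2.$$

Thus $F_\lambda$ is Lipschitz and strongly monotone, so it has a unique zero $y(\lambda)$. This zero depends continuously on $\lambda$, because

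$$\|y(\lambda)-y(\mu)\|\le N\|F_\lambda(y(\mu))\|=N\big\|\big((\lambda_i-\mu_i)By_i(\mu)\big)_i\big\|.$$

By Brouwer's theorem, the map

$$\lambda\mapsto\Big(\operatorname{proj}\big(\lambda_i+\|By_i(\lambda)\|-1;\,[0,\Lambda]\big)\Big)_{i}$$

has a fixed point $\lambda\in Q$. Set $y=y(\lambda)$. For $1\le i\le N-1$ we then have $v_i-v_{i-1}=\lambda_i\xi_i$, and

$$\|\xi_i\|<1\implies\lambda_i=0,\qquad\|\xi_i\|>1\implies\lambda_i=\Lambda.\tag{5}$$

Monotonicity of $B$ and the first implication give

$$
\begin{aligned}
k_i-k_{i-1}&=\langle\xi_i,v_i-v_{i-1}\rangle+\langle\xi_i-\xi_{i-1},v_{i-1}\rangle\\
&\ge\lambda_i\|\xi_i\|^2\ge\|v_i-v_{i-1}\|\ge\lambda_i.
\end{aligned}\tag{6}
$$

Summing these inequalities proves assertion 3.

Monotonicity also gives $k_{N-1}\le\langle\xi_N,v_{N-1}\rangle$. Since $\|\xi_0\|,\|\xi_N\|\le1$, we obtain

$$
\begin{aligned}
k_i&\ge k_0+\|v_i-v_0\|\ge\langle\xi_0,v_i\rangle,\\
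k_i&\le k_{N-1}-\|v_{N-1}-v_i\|\le\langle\xi_N,v_i\rangle.
\end{aligned}\tag{7}
$$

This proves the bounds on $k_i$ in assertion 4.

The mean of $v_0,\dots,v_{N-1}$ is $b-a$. By (7), the mean $\bar k$ of $k_0,\dots,k_{N-1}$ satisfies $|\bar k|\le d:=\|b-a\|$. Averaging assertion 3 yields

$$
\begin{aligned}
\|v_{N-1}\|-d&\le k_{N-1}-\bar k\le\theta\|v_{N-1}\|+d,\\
\|v_0\|-d&\le\bar k-k_0\le\theta\|v_0\|+d.
\end{aligned}
$$

Therefore $\|v_0\|,\|v_{N-1}\|\le M$, and $k_{N-1}-k_0\le2M$. Assertion 3 now gives $\|v_i\|\le3M$, and (6) gives $\sum_i\lambda_i\le2M<\Lambda$. Assertion 2 follows from the second implication in (5). □

The estimates above do not depend on $N$ or on the Lipschitz constant of $B$. However, the set $\{s_A\le1\}$ need not be weakly closed, so we must prove that the polygons converge strongly. We do so by a monotonicity argument of Minty type.

**Lemma 3.2** *Let $A$ be maximal monotone, and suppose that $s_A(a)=\sin\alpha$ and $s_A(b)=\sin\beta$ with $\alpha,\beta\in[0,\pi/2[$. Then there are $v:[0,1]\to\mathcal H$ and $k:[0,1]\to\mathbb R$ such that*

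$$\|v(t_2)-v(t_1)\|\le k(t_2)-k(t_1),\quad0\le t_1\le t_2\le1,\tag{8}$$

$$-\|v(t)\|\sin\alpha\le k(t)\le\|v(t)\|\sin\beta,\quad0\le t\le1,\tag{9}$$

*and the curve $y(t)=a+\int_0^tv$ satisfies $y(1)=b$ and $s_A(y(t))\le1$ for all $t\in[0,1]$.*

*Proof* By (M.i), we may apply Lemma 3.1 to $B=A_{1/N}$. We omit the dependence on $N$ of the discrete quantities. Let $v^N$ and $k^N$ be the step functions equal to $v_i$ and $k_i$ on $[i/N,(i+1)/N[$, and let $y^N(t)=a+\int_0^tv^N$. The points $z_i:=J_{1/N}y_i=y_i-\xi_i/N$ satisfy

$$\xi_i\in A(z_i),\qquad\|z_{\lfloor Nt\rfloor}-y^N(t)\|\le\frac{3M+1}{N}.\tag{10}$$

Along a subsequence, $v^N\rightharpoonup v$ in $L^2([0,1],\mathcal H)$ and, by Helly's theorem, $k^N\to k$ pointwise on $[0,1[$. Put $y(t)=a+\int_0^tv$. The curves $y^N$ and $y$ are $3M$-Lipschitz, and $y^N(t)\rightharpoonup y(t)$ for every $t$. In particular $y(1)=b$. By (10) and (M.ii), $y$ takes its values in $\overline{\operatorname{dom}A}$.

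Since $y^N-y$ vanishes at $0$ and at $1$, summation by parts gives

$$\int_0^1\langle v^N,v^N-v\rangle\,dt=\sum_{i=1}^{N-1}\lambda_i\langle\xi_i,y(i/N)-y_i\rangle.\tag{11}$$

Fix $\delta>0$ and write $x=y(i/N)$. We use $\|\xi_i\|\le1$ and the monotonicity of $A$ at the pairs $(z_i,\xi_i)$ and $(J_\delta x,A_\delta x)$ to get

$$
\begin{aligned}
\langle\xi_i,x-y_i\rangle&=\langle\xi_i,x-J_\delta x\rangle+\langle\xi_i,J_\delta x-z_i\rangle-\tfrac1N\|\xi_i\|^2\\
&\le\|x-J_\delta x\|+\langle A_\delta x,J_\delta x-z_i\rangle\\
&\le\|x-J_\delta x\|+\langle A_\delta x,x-y_i\rangle+\tfrac1N\|A_\delta x\|.
\end{aligned}
$$

The last step uses $\langle A_\delta x,J_\delta x-x\rangle\le0$. For fixed $\delta$, the functions $t\mapsto\langle A_\delta y(t),y(t)-y^N(t)\rangle$ are equi-Lipschitz and tend to zero pointwise, hence uniformly. As $\sum_i\lambda_i\le2M$, (11) yields

$$\limsup_N\int_0^1\langle v^N,v^N-v\rangle\,dt\le2M\max_{t\in[0,1]}\|y(t)-J_\delta y(t)\|.$$

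The right-hand side tends to zero as $\delta\downarrow0$, by (M.ii), the nonexpansiveness of $J_\delta$ and the compactness of $y([0,1])$. Since also $\int_0^1\langle v,v^N-v\rangle\,dt\to0$, we conclude that $v^N\to v$ strongly in $L^2$.

It follows that $y^N\to y$ uniformly, so $z_{\lfloor Nt\rfloor}\to y(t)$ for every $t$. The vectors $\xi_{\lfloor Nt\rfloor}$ lie in $\mathbb B$, and (M.iii) gives $s_A(y(t))\le1$.

Along a further subsequence, $v^N\to v$ at every point of a set $G\subset[0,1[$ of full measure. By Lemma 3.1, (8) and (9) hold on $G$. The function $k$ is bounded and monotone, so by (8) the pair $(v,k)$ has one-sided limits along $G$. At each $t\notin G$, redefine $(v,k)$ as its right limit along $G$, or its left limit if $t=1$. Then (8) and (9) hold everywhere, and $y$ is unchanged. □

It remains to convert (8) and (9) into a bound on angles.

**Theorem 3.1** *Let $A:\mathcal H\rightrightarrows\mathcal H$ be maximal monotone, let $a\neq b$, and let $r\in\mathbb R$ satisfy $r>\max\{s_A(a),s_A(b)\}$. Put*

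$$\kappa:=\arcsin\frac{s_A(a)}{r}+\arcsin\frac{s_A(b)}{r}.$$

*Then $\{s_A\le r\}$ contains an arc with endpoints $a$ and $b$, of total curvature at most $\kappa$ and of length at most $\|b-a\|/\cos(\kappa/2)$.*

*Proof* Replacing $A$ by $A/r$, we assume $r=1$. Take $\alpha,\beta,v,k,y$ as in Lemma 3.2, so that $\kappa=\alpha+\beta<\pi$.

The function $v$ never vanishes. Indeed, if $v(t_0)=0$, then $k(t_0)=0$ by (9). For every $t$ we would get

$$\|v(t)\|\le|k(t)|\le\max\{\sin\alpha,\sin\beta\}\,\|v(t)\|,$$

and hence $v\equiv0$, contrary to $a\ne b$. We may therefore define

$$\eta(t):=\arcsin\frac{k(t)}{\|v(t)\|}\in[-\alpha,\beta].$$

We claim that

$$\angle(v(t_1),v(t_2))\le\eta(t_2)-\eta(t_1),\quad t_1\le t_2.\tag{12}$$

Write $\rho_j=\|v(t_j)\|$ and $\eta_j=\eta(t_j)$, and let $\omega$ be the angle in (12). By (8),

$$|\rho_2-\rho_1|\le\rho_2\sin\eta_2-\rho_1\sin\eta_1\le\rho_2(\sin\eta_2-\sin\eta_1)+|\rho_2-\rho_1|,$$

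so $\eta_1\le\eta_2$. Squaring (8) and rearranging, we find

$$2\rho_1\rho_2(\cos\omega-\sin\eta_1\sin\eta_2)\ge\rho_1^2\cos^2\eta_1+\rho_2^2\cos^2\eta_2\ge2\rho_1\rho_2\cos\eta_1\cos\eta_2.$$

Thus $\cos\omega\ge\cos(\eta_2-\eta_1)$, which proves (12).

The function $\sigma(t)=\int_0^t\|v\|$ is a Lipschitz increasing bijection of $[0,1]$ onto an interval $[0,\ell]$. Define $\gamma(\sigma(t))=y(t)$ and $T(\sigma(t))=v(t)/\|v(t)\|$. Then $V_T(\ell)\le\kappa$ by (12), and (2) holds by a change of variables.

Finally, let $e=T(0)+T(\ell)$. Fix $\sigma\in[0,\ell]$, and put $\omega_1=\angle(T(0),T(\sigma))$ and $\omega_2=\angle(T(\sigma),T(\ell))$. We have

$$|\omega_1-\omega_2|\le\angle(T(0),T(\ell))\le\omega_1+\omega_2\le\kappa<\pi.$$

Hence $0<\|e\|\le2\cos\frac{\omega_1-\omega_2}{2}$, and

$$\langle T(\sigma),e\rangle=2\cos\frac{\omega_1+\omega_2}{2}\cos\frac{\omega_1-\omega_2}{2}\ge\|e\|\cos\frac\kappa2>0.$$

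Integrating, we see that $\gamma$ is injective and that $\ell\cos(\kappa/2)\le\|b-a\|$. □

Taking $r$ large shows that any two distinct points of $\operatorname{dom}A$ are joined inside $\operatorname{dom}A$ by arcs of arbitrarily small total curvature. The same holds for the range of $A$, by considering $A^{-1}$. For our problem, the useful consequence is a local one.

**Corollary 3.1** *Let $A$ be maximal monotone, let $p\in A(x)\setminus\operatorname{int}A(x)$, and let $\varepsilon>0$. Then there is an arc $\Gamma\subset x+\varepsilon\mathbb B$, with endpoint $x$ and total curvature at most $\varepsilon$, such that*

$$A(y)\cap(p+\varepsilon\mathbb B)\neq\emptyset,\quad\forall y\in\Gamma.$$

*Proof* Replacing $A$ by $A-p$, we assume $p=0$. Then $J_1x=x$ and $A_1x=0$. There are vectors $q\notin A(x)$ of arbitrarily small norm. For such a vector, the point $b=J_1(x+q)$ is different from $x$, and (M.i) gives

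$$\|b-x\|\le\|q\|,\qquad s_A(b)\le\|A_1(x+q)\|\le\|q\|.$$

If $\|q\|<\varepsilon$, Theorem 3.1 provides an arc from $x$ to $b$ in $\{s_A\le\varepsilon\}$. Its total curvature is at most $\arcsin(\|q\|/\varepsilon)$ and its length is at most $\sqrt2\|q\|$. It suffices to take $q$ small enough. □

This already extends [20, Theorem 3.1] to all dimensions. Let $u$ be locally semiconcave with linear modulus, that is, locally of the form $K\|\cdot\|^2-\varphi$ with $\varphi$ convex. Its superdifferential is $D^+u(x)=2Kx-\partial\varphi(x)$. The set $D^*u(x)$ consists of the limits of $\nabla u(x_j)$ along sequences of differentiability points $x_j\to x$. The hypothesis below is that of [1,20].

**Corollary 3.2** *Let $u$ be locally semiconcave with linear modulus on an open subset of $\mathbb R^n$, and suppose that $\operatorname{bd}D^+u(x_0)\setminus D^*u(x_0)\ne\emptyset$. Then there are arcs with endpoint $x_0$, of arbitrarily small total curvature, at no point of which $u$ is differentiable.*

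*Proof* On a small ball around $x_0$, write $u=K\|\cdot\|^2-\varphi$ with $\varphi$ convex and Lipschitz, and extend $\varphi$ to a finite convex function on $\mathbb R^n$. By hypothesis, some $p\in\operatorname{bd}\partial\varphi(x_0)$ is not a limit of gradients of $\varphi$ at points tending to $x_0$. Thus, for all small $\varepsilon>0$, we have $\|\nabla\varphi(y)-p\|>\varepsilon$ at every differentiability point $y\in x_0+\varepsilon\mathbb B$. The arc given by Corollary 3.1 for $A=\partial\varphi$ contains no such point. □

We do not claim that these arcs coincide with the ones constructed in [1,6].

We now reverse the computation in the proof of Theorem 3.1. This produces convex functions whose slope is constant outside a given curve. Their sublevel sets are unions of balls centered on the curve, as in the familiar reconstruction of a body from its medial axis.

**Lemma 3.3** *Let $\gamma$ and $T$ be as in (2), and let $\eta:[0,\ell]\to\,]-\pi/2,\pi/2[$ satisfy*

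$$\angle(T(\sigma_1),T(\sigma_2))\le\eta(\sigma_2)-\eta(\sigma_1),\quad\sigma_1\le\sigma_2.\tag{13}$$

*Define*

$$h(\sigma):=\int_0^\sigma\sin\eta(\tau)\,d\tau,\qquad\varphi_\eta(x):=\min_{\sigma\in[0,\ell]}\{h(\sigma)+\|x-\gamma(\sigma)\|\}.$$

*Then:*

1. *$\varphi_\eta$ is convex, $1$-Lipschitz and coercive.*
2. *$\varphi_\eta(\gamma(\sigma))=h(\sigma)$ and $s_{\varphi_\eta}(\gamma(\sigma))\le|\sin\eta(\sigma)|$ for all $\sigma\in[0,\ell]$.*
3. *$s_{\varphi_\eta}=1$ outside $\gamma([0,\ell])$.*

*Proof* The function $\varphi_\eta$ is clearly $1$-Lipschitz and coercive. Since $\eta$ is nondecreasing, $\cos\eta$ is bounded away from zero. Hence $t(\sigma)=\int_0^\sigma\cos\eta$ is a bi-Lipschitz change of variable. Let $y$ and $g$ denote $\gamma$ and $h$ as functions of $t$. They are primitives of $v=T/\cos\eta$ and $k=\tan\eta$, both read in the variable $t$.

Let $t_1\le t_2$, and let $\eta_1\le\eta_2$ be the corresponding values of $\eta$. By (13),

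$$\|v(t_2)-v(t_1)\|^2\le\frac1{\cos^2\eta_1}+\frac1{\cos^2\eta_2}-\frac{2\cos(\eta_2-\eta_1)}{\cos\eta_1\cos\eta_2}=(k(t_2)-k(t_1))^2.$$

Consequently, for every $p\in\mathbb B$, the function $k-\langle p,v\rangle$ is nondecreasing and $g-\langle p,y\rangle$ is convex. Thus

$$(t,x)\mapsto g(t)+\|x-y(t)\|=\sup_{p\in\mathbb B}\{g(t)-\langle p,y(t)\rangle+\langle p,x\rangle\}$$

is jointly convex. Minimizing in $t$ proves assertion 1.

Fix $\sigma$ and take $p=\sin(\eta(\sigma))\,T(\sigma)$. The nondecreasing function $k-\langle p,v\rangle$ vanishes at $t(\sigma)$, so this point minimizes $g-\langle p,y\rangle$. It follows that

$$\varphi_\eta(x)\ge h(\sigma)+\langle p,x-\gamma(\sigma)\rangle,\quad\forall x\in\mathcal H.$$

As $\varphi_\eta(\gamma(\sigma))\le h(\sigma)$, we get $\varphi_\eta(\gamma(\sigma))=h(\sigma)$ and $p\in\partial\varphi_\eta(\gamma(\sigma))$. This proves assertion 2.

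Finally, let $x\notin\gamma([0,\ell])$, and let $\sigma$ attain the minimum defining $\varphi_\eta(x)$. Every $q\in\partial\varphi_\eta(x)$ satisfies

$$\langle q,x-\gamma(\sigma)\rangle\ge\varphi_\eta(x)-h(\sigma)=\|x-\gamma(\sigma)\|>0,$$

so $\|q\|\ge1$. Since $\emptyset\neq\partial\varphi_\eta(x)\subset\mathbb B$, assertion 3 follows. □

Together, the two constructions identify the arcs that are sublevel sets of a slope.

**Corollary 3.3** *A subset $\Gamma$ of $\mathcal H$ homeomorphic to $[0,1]$ equals $\{s_\varphi<1\}$ for some $\varphi\in\Gamma_0(\mathcal H)$ if and only if it is an arc of total curvature less than $\pi$.*

*Proof* Suppose that $\Gamma=\{s_\varphi<1\}$. Apply Theorem 3.1 to the endpoints of $\Gamma$, with $r<1$ larger than their slopes. The resulting arc has total curvature less than $\pi$. It is a connected subset of $\Gamma$ containing both endpoints, so it equals $\Gamma$. Conversely, choose a representation (2) of $\Gamma$ with $V_T(\ell)<\pi$. By (3), Lemma 3.3 applies to $\eta=V_T-V_T(\ell)/2$, and it gives $\Gamma=\{s_{\varphi_\eta}<1\}$. □

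**Remark 3.1** Suppose that $\dim\mathcal H\ge2$ and $\alpha,\beta\in[0,\pi/2[$. Let $\Gamma$ join $a$ to $b$ by two segments with exterior angle $\alpha+\beta$. Take $\eta=-\alpha$ on the first segment and $\eta=\beta$ on the second. By Lemma 3.3, the slopes of $\varphi_\eta$ at $a$ and $b$ are $\sin\alpha$ and $\sin\beta$, the lower bounds coming from the values of $\varphi_\eta$ along $\Gamma$. For $r<1$ close to $1$, the only arc from $a$ to $b$ in $\{s_{\varphi_\eta}\le r\}$ is $\Gamma$, whose total curvature is $\alpha+\beta$. Letting $r\uparrow1$, we see that $\kappa$ is the smallest valid curvature bound that depends continuously on the ratios $s_A(a)/r$ and $s_A(b)/r$ alone.

## 4 Comparison principle and determination from a subset

We can now solve the problem of Sect. 2. For $D\subset\mathcal H$ we use the notation

$$\liminf_{D\ni y\to x}s_\varphi(y):=\sup_{\varepsilon>0}\ \inf\{s_\varphi(y):y\in D\cap(x+\varepsilon\mathbb B)\}.$$

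**Theorem 4.1** *For a set $D\subset\mathcal H$, the following assertions are equivalent.*

- **(a)** *$D$ meets every arc of finite total curvature.*
- **(b) (Reconstruction)** *For every $\varphi\in\Gamma_0(\mathcal H)$ and every $x\in\mathcal H$ that is not a sharp minimizer of $\varphi$,*
$$s_\varphi(x)=\liminf_{D\ni y\to x}s_\varphi(y).$$
- **(c) (Comparison)** *Whenever $\varphi_1,\varphi_2\in\Gamma_0(\mathcal H)$ satisfy $\inf\varphi_1>-\infty$, $\operatorname{argmin}\varphi_1\subset\operatorname{argmin}\varphi_2$ and $s_{\varphi_1}\ge s_{\varphi_2}$ on $D$, the function $\varphi_2$ is bounded from below and (4) holds.*
- **(d) (Determination)** *Whenever $\varphi_1,\varphi_2\in\Gamma_0(\mathcal H)$ satisfy $\inf\varphi_1>-\infty$, $\operatorname{argmin}\varphi_1=\operatorname{argmin}\varphi_2$ and $s_{\varphi_1}=s_{\varphi_2}$ on $D$, they differ by a constant.*
- **(e)** *Any two convex, coercive, $1$-Lipschitz functions with the same unique minimizer and the same slope on $D$ differ by a constant.*

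*The sets of minimizers in (c) and (d) may be empty.*

*Proof* (a)⇒(b). The inequality $\le$ follows from the lower semicontinuity of $s_\varphi$. For the converse we may assume $s_\varphi(x)<+\infty$. The vector $p=\partial\varphi(x)^\circ$ is not interior to $\partial\varphi(x)$. If $p\neq0$, this is because its norm is minimal. If $p=0$, it is because $x$ is not a sharp minimizer. For every $\varepsilon>0$, Corollary 3.1 gives an arc of finite total curvature in $x+\varepsilon\mathbb B$ on which $s_\varphi\le s_\varphi(x)+\varepsilon$. This arc meets $D$, and (b) follows.

(b)⇒(c). At a minimizer of $\varphi_1$, both slopes vanish. At any other point $x$,

$$s_{\varphi_1}(x)=\liminf_{D\ni y\to x}s_{\varphi_1}(y)\ge\liminf_{D\ni y\to x}s_{\varphi_2}(y)\ge s_{\varphi_2}(x).$$

Hence Theorem 2.1 applies.

(c)⇒(d)⇒(e). For the first implication, apply (c) to $(\varphi_1,\varphi_2)$ and then to $(\varphi_2,\varphi_1)$. The second is immediate.

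(e)⇒(a). Suppose that $D$ misses an arc $\Gamma$ of finite total curvature, represented as in (2). Since $V_T$ is bounded and nondecreasing, we may pass to a subarc and assume that $V_T(\ell)\le\pi/8$. By (3), Lemma 3.3 applies to $\eta=\pi/8+V_T$. Set

$$\varphi_1=\varphi_\eta,\qquad\varphi_2=\|\cdot-\gamma(0)\|.$$

Both functions are convex, coercive and $1$-Lipschitz, and both vanish at $\gamma(0)$. Since $h(\sigma)\ge\sin(\pi/8)\|\gamma(\sigma)-\gamma(0)\|$, we have $\varphi_1\ge\sin(\pi/8)\,\varphi_2$. Thus $\gamma(0)$ is the only minimizer of each function. Both slopes equal $1$ outside $\Gamma$, and in particular on $D$. However,

$$s_{\varphi_1}(\gamma(\ell))\le\sin(\pi/4)<1=s_{\varphi_2}(\gamma(\ell)).$$

So $\varphi_1-\varphi_2$ is not constant, and (e) fails. □

The next result describes what happens when nothing is assumed about the minimizers.

**Corollary 4.1** *Let $\varphi_1,\varphi_2\in\Gamma_0(\mathcal H)$ be bounded from below, and let $Z=\{x:s_{\varphi_1}(x)\ne s_{\varphi_2}(x)\}$. Exactly one of the following holds:*

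1. *$Z$ is empty, and the functions differ by a constant.*
2. *$Z=\{a_1,a_2\}$, where $a_1\ne a_2$ and $a_j$ is a sharp minimizer of $\varphi_j$.*
3. *$Z$ contains an arc of finite total curvature.*

*Proof* If $Z=\emptyset$, we use Theorem 2.1. Suppose that $Z$ is nonempty and contains no arc of finite total curvature. Then $D=\mathcal H\setminus Z$ satisfies (a), and hence (b). As in the proof of (b)⇒(c), the inequality $s_{\varphi_1}(x)<s_{\varphi_2}(x)$ can hold only at a sharp minimizer of $\varphi_1$, and symmetrically. A function has at most one sharp minimizer, so it only remains to exclude that $Z$ is a singleton.

Suppose that $Z=\{a_1\}$, where, say, $a_1$ is a sharp minimizer of $\varphi_1$. Then $s_{\varphi_2}(a_1)>0$, and $s_{\varphi_2}=s_{\varphi_1}\ge c>0$ at all other points. This is impossible, because Ekeland's variational principle gives $\inf s_{\varphi_2}=0$. □

The functions $\|\cdot-a_j\|$ show that the second case occurs for every pair of distinct points. Consequently, with no assumption on minimizers, the slopes on $D$ determine all the functions of $\Gamma_0(\mathcal H)$ bounded from below exactly when $\mathcal H\setminus D$ has at most one point. This is why (d) includes the hypothesis on minimizers.

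Call a set $E$ *removable* if $D=\mathcal H\setminus E$ satisfies the conditions of Theorem 4.1. The following examples show that removability is not a matter of size.

1. Totally disconnected sets are removable. In $\mathbb R^n$ it therefore suffices to know the slope at the points having at least one rational coordinate. These points form a meager set of measure zero.
2. A regular $\mathcal C^{1,1}$ arc is never removable, however short it is and whatever the dimension of $\mathcal H$.
3. Let $F:[0,1]\to\mathbb R$ be a primitive of the Takagi function. Then $F$ is of class $\mathcal C^{1,\alpha}$ for every $\alpha<1$. The function $\arctan F'$ is continuous and nowhere differentiable, so it has infinite variation on every nondegenerate interval. Hence the graph of $F$ is removable in $\mathbb R^2$.

**Remark 4.1** Assertion (b) is local and requires no lower bound on $\varphi$. Let $D$ satisfy (a), let $\Omega$ be open, and suppose that $\Omega\cap\operatorname{argmin}\varphi_1=\Omega\cap\operatorname{argmin}\varphi_2$. The proof of (b)⇒(c) shows that, for every $c\ge0$, the inequality $s_{\varphi_2}\le s_{\varphi_1}+c$ extends from $D\cap\Omega$ to $\Omega$. Under these assumptions, the interior slope hypotheses in the Dirichlet and Neumann results of [14] need only be checked on $D\cap\Omega$.

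## 5 Determination under a prescribed minimizer

The counterexamples in the proof of Theorem 4.1 have their minimizer on the omitted arc. If a minimizer is fixed in advance, say at the origin, fewer data are needed. We show that the arcs that become harmless are exactly those that stay at a constant distance from it.

**Theorem 5.1** *For a set $D\subset\mathcal H$, the following assertions are equivalent.*

- **(a)** *$D$ meets every arc of finite total curvature on which the norm is not constant.*
- **(b)** *Any two functions of $\Gamma_0(\mathcal H)$ that attain their minimum at $0$ and have the same slope on $D$ differ by a constant.*

*Proof* Assume (a), and let $\varphi_1,\varphi_2$ be as in (b). By Theorem 2.1 and symmetry, it suffices to rule out a point $x$ with $s_{\varphi_1}(x)<s_{\varphi_2}(x)$. Such a point is nonzero. Choose a real number $r$ strictly between the two slopes, and a ball $U$ centered at $x$ on which $s_{\varphi_2}>r$.

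We claim that there are points $b$ arbitrarily close to $x$ with

$$\|b\|<\|x\|\quad\text{and}\quad s_{\varphi_1}(b)\le s_{\varphi_1}(x).$$

If $x$ minimizes $\varphi_1$, take $b=(1-\delta)x$ with $\delta>0$ small. Otherwise, take $b=J_\delta x$, where $J_\delta$ is the resolvent of $\partial\varphi_1$. Then $b\ne x$, and (M.i) gives $\|b-x\|\le\delta s_{\varphi_1}(x)$ and $s_{\varphi_1}(b)\le s_{\varphi_1}(x)$. Since $0\in\partial\varphi_1(0)$, monotonicity gives $\langle x-b,b\rangle\ge0$. Hence $\|x\|^2\ge\|b\|^2+\|x-b\|^2$, which proves the claim.

Theorem 3.1 joins $x$ to $b$ by an arc of finite total curvature in $\{s_{\varphi_1}\le r\}$, of length at most

$$\|b-x\|\left(1-s_{\varphi_1}(x)^2/r^2\right)^{-1/2}.$$

For $b$ close enough to $x$, this arc lies in $U$. The two slopes then differ at each of its points, so it misses $D$. As $\|b\|<\|x\|$, this contradicts (a).

Conversely, suppose that $D$ misses an arc $\Gamma$, represented as in (2), on which the norm is not constant. The derivative of $\|\gamma\|^2$ is $2\langle\gamma,T\rangle$ almost everywhere. After reversing the orientation if necessary, we have $\langle\gamma,T\rangle>0$ on a set of positive measure. Choose in this set a point $\sigma_0\in\,]0,\ell[$ at which $V_T$ is continuous. Then

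$$\rho:=\|\gamma(\sigma_0)\|>0,\qquad\omega:=\angle(\gamma(\sigma_0),T(\sigma_0))<\pi/2.$$

Take $\varepsilon>0$ with $\omega+3\varepsilon<\pi/2$, and then $\sigma_1\in\,]\sigma_0,\ell]$ with $V_T(\sigma_1)-V_T(\sigma_0)\le\varepsilon$.

Let $\tilde\gamma:[0,L]\to\mathcal H$ run at unit speed along the segment from $0$ to $\gamma(\sigma_0)$, and then along $\gamma|_{[\sigma_0,\sigma_1]}$. It has the form (2), with $\tilde T=\gamma(\sigma_0)/\rho$ on $[0,\rho[$ and $\tilde T(\sigma)=T(\sigma_0+\sigma-\rho)$ on $[\rho,L]$. Moreover, $V_{\tilde T}(L)\le\omega+\varepsilon$. The functions

$$\eta_1:=\varepsilon+V_{\tilde T},\qquad\eta_2:=\eta_1+\varepsilon\mathbf 1_{[\rho,L]}$$

take values in $[\varepsilon,\pi/2[$ and satisfy (13) for $\tilde T$. Let $\varphi_j=\varphi_{\eta_j}$ be the convex functions that Lemma 3.3 associates with $\tilde\gamma$. They are nonnegative and vanish at $0$, while $\varphi_2(\tilde\gamma(L))>\varphi_1(\tilde\gamma(L))$. So they do not differ by a constant.

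Both slopes equal $1$ outside $\tilde\gamma([0,L])$, and both vanish at $0$. Now let $x=\tilde\gamma(\sigma)$ with $0<\sigma<\rho$. Lemma 3.3 gives $s_{\varphi_j}(x)\le\sin\varepsilon$. On the other hand, every $q\in\partial\varphi_j(x)$ satisfies

$$\langle q,x\rangle\ge\varphi_j(x)-\varphi_j(0)=\|x\|\sin\varepsilon.$$

Thus both slopes equal $\sin\varepsilon$ at $x$. They therefore agree outside $\gamma([\sigma_0,\sigma_1])\subset\Gamma$, and in particular on $D$. Hence (b) fails. □

For example, among the functions of $\Gamma_0(\mathcal H)$ minimized at the origin, it suffices to know the slope on the spheres of rational radius centered there. When $\dim\mathcal H\ge2$, the union of these spheres misses a circle, so it does not satisfy the conditions of Theorem 4.1.

We end with a question. Theorem 2.1 is valid in every Banach space [12,17], whereas our construction of arcs uses the inner product in (6) and in the strong convergence argument of Lemma 3.2. We do not know for which Banach spaces Theorem 4.1 remains true, with arcs of finite turn understood as in [11].
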